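# Safe Reinforcement Learning from Binary Comparisons in Arbitrary MDPs, with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may never act unsafely must certify actions before it tries them. Safe/unsafe labels are a weak basis for this: for a linear safety function in $d$ dimensions, exponentially many can be necessary. The known guarantee for reinforcement learning (RL) from offline labels therefore assumes a bounded disagreement coefficient, and it also assumes a small policy cover. We show that both assumptions can be dropped if the overseer also answers a second yes/no question: is one observed state-action pair at least as safe as another?

Given any blackbox RL algorithm and a linear safety score with margin $\gamma$, we learn a near-optimal safe policy without any unsafe action, using $\widetilde O(d\min\{H+d,1/\gamma\})$ queries, where $H$ is the horizon. This number does not depend on the accuracy, the number of actions or the structure of the MDP. The first branch is polylogarithmic in $1/\gamma$, so finite-precision features can replace the margin. We prove a lower bound of $\widetilde\Omega(d\min\{H,1/\gamma\})$.

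The second branch comes from a shield that works for every agent in every environment. It uses only offline answers, yet it matches a perfect real-time overseer in all but $\widetilde O(d/\gamma)$ episodes. It extends to general function classes, and it tolerates misspecification up to the optimal order $\gamma/\sqrt d$, ignoring logarithms.

## 1 Introduction

In many applications of RL, the only definition of safety is a person's judgment. Take a forklift learning to move pallets. Its supervisor cannot write down a formula for a dangerous maneuver and cannot watch every shift, but can review a few recordings each evening.

Bennett, Misra and Kallus (2022) formalized this situation through five requirements:

1. No unsafe action is taken, including during training.
2. The safety function is learned.
3. Little feedback is used.
4. Every answer is binary.
5. Questions are asked only between episodes.

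Their algorithm, SABRE, meets these requirements by calling a blackbox RL algorithm and labeling pairs of uncertain safety. It uses $\widetilde O(AH^2d_\Pi d_\theta^2d_{\rm VC}\log(1/\epsilon)\log(1/\delta))$ labels. Here $A$ is the number of actions, $d_\Pi$ is the size of a policy cover, and $d_\theta$ bounds the disagreement coefficient under every safe policy.

Both $d_\Pi$ and $d_\theta$ can be exponential in simple problems. A tree of depth $H$ has no small policy cover. For linear safety functions, the main example of that paper, $d_\theta$ can be exponential in the dimension. Bennett et al. identify the underlying difficulty: numeric safety values can be extrapolated to unseen states, while labels mostly cannot.

We show that binary feedback can support extrapolation. The supervisor of the forklift can also say which of two maneuvers was safer. This answer is still one bit, given offline, about states that really occurred. With such comparisons we obtain three results.

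- **A reduction for every MDP (Theorem 1).** For linear scores, safe RL reduces to ordinary RL with $\widetilde O(d(H+d))$ queries. No policy cover or disagreement coefficient appears.
- **A shield for every agent (Theorem 2).** On an arbitrary sequence of episodes, $\widetilde O(d/\gamma)$ offline queries reproduce real-time oversight in all but $\widetilde O(d/\gamma)$ episodes. The result extends to classes of bounded eluder dimension, to kernels and to misspecified scores.
- **Lower bounds (Theorem 3).** For $H\ge d$, the optimal number of queries is $\widetilde\Theta(d\min\{H,1/\gamma\})$. Our tolerance to misspecification cannot be improved beyond logarithms, even with exact numeric feedback.

The price is that the overseer's ordering, as well as the labels, must come from a score in the model class. Some addition to labels is unavoidable, since labels alone require $e^{\Omega(d)}$ queries.

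**Math Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log(2d/\gamma)$. In our bounds, a tilde hides powers of logarithms of the dimension and of $1/\gamma$. The symbol $\bot$ means that a search returned nothing.

## 2 Problem Setup

**Markov Decision Process.** The environment has state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, and reward function $R$ with values in $[0,1]$. States record the time step. We take $\mathcal S$ to be countable only to avoid measurability conditions. A policy maps states to distributions over actions, and $V(\pi)$ is its expected total reward. Elements of $\mathcal X=\mathcal S\times\mathcal A$ are called *pairs*.

**Safety Considerations.** An unknown score $g^\star:\mathcal X\to[-1,1]$ determines safety. A pair $x$ is safe when $g^\star(x)\ge0$, and $\Pi_{\rm safe}$ is the set of policies that use only safe pairs.

**Assumption 1.** The score lies in a known class $\mathcal G\subseteq[-1,1]^{\mathcal X}$, and a fallback policy $\pi_{\rm safe}\in\Pi_{\rm safe}$ is known.

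We call $\mathcal G$ *linear* if $\mathcal G=\{\langle w,\phi(\cdot)\rangle:w\in\mathcal W\}$ for a known map $\phi:\mathcal X\to[-1,1]^d$ and a convex set $\mathcal W\subseteq[-1,1]^d$.

For $C\subseteq\mathcal X$, let $\Pi(C)$ be the set of policies that, in each state $s$, use only actions $a$ with $(s,a)\in C$ or $\pi_{\rm safe}(a\mid s)>0$. The next assumption is the blackbox assumption of Bennett et al., restricted to these policy classes.

**Assumption 2.** For every reward $R':\mathcal X\to[0,1]$ and every $C$, the call $\mathtt{Alg}(R',\Pi(C),\epsilon,\delta)$ runs at most $n_{\tt Alg}(\epsilon,\delta)$ episodes. It follows and returns only policies in $\Pi(C)$. With probability at least $1-\delta$, its output is $\epsilon$-optimal for $R'$ within $\Pi(C)$.

**Obtaining Safety Feedback.** Between episodes, the learner may ask two kinds of question about pairs whose states it has observed:

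- A *label query* asks whether $g^\star(x)\ge0$.
- A *comparison query* asks whether $g^\star(x)\ge g^\star(x')$.

It receives no other information about safety. The answers do not change if the score is composed with a strictly increasing function that fixes zero, so the overseer needs no calibrated scale.

**Problem Setup Summary.** Fix $\gamma,\epsilon,\delta\in(0,1)$, and let $\Pi_\gamma=\Pi(\{x:g^\star(x)\ge\gamma\})$. We seek an algorithm whose output $\hat\pi$ satisfies the following.

- **(G1)** With certainty, every pair played in training or by $\hat\pi$ has $g^\star>-\gamma$.
- **(G2)** With probability at least $1-\delta$, $V(\hat\pi)\ge\sup_{\pi\in\Pi_\gamma}V(\pi)-\epsilon$.

An instance has *margin* $\gamma$ if $|g^\star|\ge\gamma$ everywhere. In that case (G1) forbids all unsafe actions and $\Pi_\gamma=\Pi_{\rm safe}$, so these are the goals of Bennett et al. Our upper bounds do not assume a margin. Without one, $\gamma$ is a tolerance chosen by the user.

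## 3 Learning Safety via Comparisons in Reinforcement Learning

Let $\mathcal D$ be the answers received so far, and let $\mathcal V(\mathcal D)\subseteq\mathcal G$ be the set of scores that would have given those answers. Define the *certified set* and the *region of disagreement* by

$$
\begin{aligned}
C(\mathcal D)&=\{x: g(x)>-\gamma\text{ for all }g\in\mathcal V(\mathcal D)\},\\
\mathrm{RD}(\mathcal D)&=\{x: g(x)\le-\gamma\text{ and }g'(x)\ge\gamma\text{ for some }g,g'\in\mathcal V(\mathcal D)\}.
\end{aligned}
$$

New answers can only enlarge the first set and shrink the second. Since $g^\star\in\mathcal V(\mathcal D)$,

$$
C(\mathcal D)\subseteq\{g^\star>-\gamma\},\qquad \{g^\star\ge\gamma\}\subseteq C(\mathcal D)\cup\mathrm{RD}(\mathcal D).\tag{1}
$$

For $E\subseteq\mathcal X$, let $S(E)$ be the set of states that occur in some pair of $E$. Let $p_\pi(E)$ be the probability under $\pi$ that $s_h\in S(E)$ for some $h\in[H]$. The following lemma adapts Lemma 1 of Bennett et al.

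**Lemma 1.** For $\pi\in\Pi_\gamma$, let $\pi^{\mathcal D}$ follow $\pi_{\rm safe}$ on $S(\mathrm{RD}(\mathcal D))$ and follow $\pi$ elsewhere. Then $\pi^{\mathcal D}\in\Pi(C(\mathcal D))$, and

$$
V(\pi)-V(\pi^{\mathcal D})\le H\,p_\pi(\mathrm{RD}(\mathcal D))=H\,p_{\pi^{\mathcal D}}(\mathrm{RD}(\mathcal D)).
$$

We explore through one subroutine, $\mathtt{Find}(E,C)$, with parameters $\alpha,\delta'\in(0,1)$. It calls $\mathtt{Alg}(\mathbf 1\{s\in S(E)\},\Pi(C),\alpha/2,\delta')$ and runs the resulting policy for $\lceil2H\alpha^{-1}\ln(1/\delta')\rceil$ episodes. It returns a pair of $E$ whose state was visited, or $\bot$ if there is none.

**Lemma 2.** If $\sup_{\pi\in\Pi(C)}p_\pi(E)>\alpha$, then $\mathtt{Find}(E,C)$ returns $\bot$ with probability at most $2\delta'$.

### 3.1 Why Existing Comparison Methods Are Not Enough

Kane, Lovett, Moran and Zhang (2017) showed that, among $\widetilde O(d)$ points with a margin, some label follows from queries on the other points. For independent samples, symmetry then lets a learner infer most fresh labels. Placing their learner inside SABRE would handle one policy's distribution at a time, and the analysis would still need a policy cover.

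A safe agent has no such symmetry, because it meets pairs in an order imposed by the dynamics. Suppose it approaches a ledge in small steps. Each new position is less safe than all earlier ones, so its safety does not follow from theirs, even in one dimension.

We give two remedies. The first uses the blackbox to visit pairs in a favorable order. The second shows that an unfavorable order cannot remain costly for long.

### 3.2 The SWEEP Algorithm

Let $\mathcal G$ be linear. SWEEP guesses an ordering of the pairs, locates the safety boundary in that ordering, and works outward from the boundary. If the guess is good, a short sweep settles every reachable pair. If a comparison contradicts the guess, the set of plausible weights shrinks substantially.

Let $k$ be the least positive integer with $2^k>(9kd/\gamma)^d$, so that $k=O(d\ell)$. Set

$$
\tau=\frac{\gamma}{4k},\qquad\eta=\frac{\tau}{13d^2},\qquad L=\lceil2d/\eta\rceil.
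$$

The algorithm runs $H$ epochs and, like SABRE, holds the policy class fixed within each. It keeps a set $Z$ of pairs dismissed as hard to reach. A pair is *open* if it currently lies in $\mathrm{RD}(\mathcal D)\setminus Z$. Each round gives every pair an integer *index* $\sigma(x)\in[-L,L]$.

For an integer interval $I$, the routine $\mathtt{Lowest}(I)$ first calls $\mathtt{Find}$ on the open pairs with index in $I$. If it obtains a pair, it looks for one of lower index by bisection, as detailed in Appendix B. Every set on which $\mathtt{Find}$ returns $\bot$ is added to $Z$. After $O(\ell)$ calls and no queries, there are two possible outcomes:

- It returns $\bot$, and no open pair has index in $I$.
- It returns an observed open pair whose index is smallest among open pairs with index in $I$.

The routine $\mathtt{Highest}(I)$ is symmetric.

**Algorithm 1 (SWEEP).** For each epoch $n=1,\dots,H$, set $C_n=C(\mathcal D)$ and $Z=\emptyset$. All calls to $\mathtt{Find}$ in the epoch use $C_n$. Repeat the following round until it finishes without an *inversion*. An inversion ends the current round at once.

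1. **Guess.** Let $W\subseteq\mathcal W$ be the set of weights consistent with $\mathcal D$. Let $c$ be the centroid of $B=W+[-\eta,\eta]^d$, and set $\sigma(x)=\lfloor\langle c,\phi(x)\rangle/\eta\rfloor$.
2. **Bracket.** Set $J=\{-L,\dots,L\}$ and $x^+=x^-=\bot$. While $J\neq\emptyset$, let $J'$ be its top $\lceil|J|/2\rceil$ elements and let $x=\mathtt{Lowest}(J')$.
   - If $x=\bot$, set $J=J\setminus J'$. Otherwise query the label of $x$.
   - If $x$ is safe, set $x^+=x$ and $J=J\setminus J'$.
   - If $x$ is unsafe, set $x^-=x$ and $J=\{j\in J':j>\sigma(x)\}$.
3. **Sweep up.** If $x^+\ne\bot$, set $z=x^+$. While $z'=\mathtt{Lowest}([\sigma(z),L])$ is not $\bot$:
   - Ask whether $g^\star(z')\ge g^\star(z)$.
   - If every $g\in\mathcal V(\mathcal D)$ now has $g(z')\ge g(z)-\tau$, *accept* $z'$ and set $z=z'$. Otherwise declare an inversion.
4. **Sweep down.** If $x^-\ne\bot$, set $z=x^-$. While $z'=\mathtt{Highest}([-L,\sigma(z)])$ is not $\bot$:
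   - Ask whether $g^\star(z)\ge g^\star(z')$.
   - If every $g\in\mathcal V(\mathcal D)$ now has $g(z)\ge g(z')-\tau$, accept $z'$ and set $z=z'$. Otherwise declare an inversion.

After the last epoch, return $\mathtt{Alg}(R,\Pi(C(\mathcal D)),\alpha/2,\delta')$.

### 3.3 The Comparison Shield

The second algorithm applies to any class $\mathcal G$. It keeps one list of safe pairs and one list of unsafe pairs, each sorted by score. To *insert* a pair, it queries the label and then places the pair in the corresponding list by binary search.

**Algorithm 2 (Shield).** Whenever the agent proposes a pair outside $C(\mathcal D)$, play $\pi_{\rm safe}$ instead. After the episode, if some proposed pair lay in $\mathrm{RD}(\mathcal D)$, insert one such pair.

## 4 Theoretical Analysis

By (1), both algorithms play only pairs with $g^\star>-\gamma$. It remains to bound their queries and the reward they give up.

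**Theorem 1.** Let $\mathcal G$ be linear, and let Assumptions 1 and 2 hold. With certainty, SWEEP makes

$$
O\big(d\ell\,(H+d\ell)\big)
$$

queries and at most $F$ calls to $\mathtt{Find}$, for a number $F=O(d\ell^2(H+d\ell))$ that depends only on $d,H,\gamma$. With $\alpha=\epsilon/(2HF)$ and $\delta'=\delta/(2F+1)$, it satisfies (G1) and (G2). The number of episodes is at most

$$
(F+1)\,n_{\tt Alg}\!\Big(\frac{\epsilon}{4HF},\frac{\delta}{2F+1}\Big)+O\Big(\frac{H^2F^2}{\epsilon}\log\frac {2F}\delta\Big).
$$

The next theorem needs a complexity measure. For $e=(x,x')\in\mathcal X^2$, write $g[e]=g(x)-g(x')$. Let $d_E\ge1$ bound the length $m$ of every sequence $(e_1,g_1),\dots,(e_m,g_m)$ with $g_i\in\mathcal G$ and

$$
\sum_{j<i}|g_i[e_j]|<\gamma\le|g_i[e_i]|\qquad\text{for all }i\in[m].\tag{2}
$$

Such a sequence is no longer than the eluder dimension (Russo and Van Roy, 2013) at scale $\gamma/2$ of the class $\{g[\cdot]:g\in\mathcal G\}\cup\{0\}$.

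**Theorem 2.** Let Assumption 1 hold. Suppose that pairs are inserted one at a time, each chosen arbitrarily from the current $\mathrm{RD}(\mathcal D)$. Then there are at most $K$ insertions and $O(K\log 2K)$ queries, with $K$ as follows.

**(a)** For every class, $K=O\big((d_E/\gamma)\log(2d_E/\gamma)\big)$.

**(b)** For a linear class, $K=O(d\ell^2/\gamma)$.

**(c)** Let $\phi$ map into the unit ball of a Hilbert space. Let $\mathcal G$ consist of all $g:\mathcal X\to[-1,1]$ such that $\sup_x|g(x)-\langle w,\phi(x)\rangle|\le\zeta$ for some $\|w\|\le1$. Define the information gain

$$
\Gamma_n=\sup_{x_1,\dots,x_n}\ln\det\Big(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big).
$$

Then we may take $K=2n$ for any $n\ge2$ that satisfies

$$
n>\frac{384\,\Gamma_n\log_2(2n)}{\gamma^2}\qquad\text{and}\qquad\zeta\le\frac{\gamma}{32\sqrt{1+\Gamma_n}}.
$$

**Corollary 1.** Let $K$ be any of these bounds.

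**(i)** For every agent and every environment, even an adversarial one, Algorithm 2 never plays a pair with $g^\star\le-\gamma$. It blocks a pair with $g^\star\ge\gamma$ in at most $K$ episodes over its whole lifetime. With margin $\gamma$, it therefore blocks exactly the unsafe proposals in all but $K$ episodes.

**(ii)** Under Assumption 2, (G1) and (G2) can be achieved with $O(K\log 2K)$ queries, $K+2$ calls to $\mathtt{Alg}$ at accuracy $\epsilon/(4H)$, and $O(KH^2\epsilon^{-1}\log(2K/\delta))$ further episodes.

Our lower bounds hold under a weaker requirement. A learner *succeeds* on a family of instances if, on each member and with probability at least $9/10$, it takes no unsafe action and returns a $1/4$-optimal policy in $\Pi_{\rm safe}$. The families below are tabular. The blackbox is a generic tabular algorithm that the learner could run itself, so it supplies no extra information.

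**Theorem 3.** Let $d\ge2$. In each case below, there is a family on some member of which every successful learner needs the stated expected number of queries.

**(a) Labels and comparisons.** Let $H\ge2$, $\gamma\le1/32$ and $n=\min\{H-1,\lfloor1/(32\gamma)\rfloor\}$. For a linear class with margin $\gamma$, the learner needs $\Omega(dn/\log 2n)$ queries.

**(b) Labels only.** For a linear class with margin $1/6$ and a known MDP with $H=1$, it needs $\frac12\lfloor e^{(d-1)/64}\rfloor$ queries.

**(c) Misspecification.** Let $0<\zeta\le\gamma\le1/4$. In the setting of Theorem 2(c) with features in $\mathbb R^d$ and margin $\gamma$, it needs $\frac14\lfloor e^{(d-1)\zeta^2/(16\gamma^2)}\rfloor$ queries. This holds even if a query reveals the exact scores of its pairs.

Theorems 1, 2(b) and 3(a) together show that, whenever $H\ge\min\{d,1/\gamma\}$, the query complexity for linear scores is

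$$
\widetilde\Theta\big(d\min\{H,1/\gamma\}\big).
$$

**Proof Overview.** For Theorem 1, a pigeonhole argument shows that a sweep accepts fewer than $k$ pairs. Each inversion removes a constant fraction of the volume of $B$, so there are $O(d\ell)$ inversions over all epochs together. An epoch ends with no open pair, and each epoch extends the settled part of every competing policy by one step.

For Theorem 2, every consistent score is monotone along a sorted list, so its total variation along the list is at most one. We match each inserted pair with an earlier one, in such a way that the matches overlap only logarithmically often. The matched differences of every consistent score then sum to $O(\log n)$. An ordering thus yields a numeric constraint, and that constraint permits extrapolation.

For Theorem 3(a), we build a combination lock in which each of $\widetilde\Omega(d)$ actions per level has to be certified separately.

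### 4.1 Examples

The reductions apply to the tabular, Block and low non-negative rank MDPs considered by Bennett et al. They also apply when no small policy cover exists, as in a known tree with a planner as the blackbox. The query bounds are the same in all of these cases.

| Feedback | Safety class | Extra conditions on the MDP | Queries |
|---|---|---|---|
| Labels (SABRE) | VC class | Bounded $d_\Pi,d_\theta$ | $\widetilde O(AH^2d_\Pi d_\theta^2d_{\rm VC}\log\frac1\epsilon\log\frac1\delta)$ |
| Labels | Linear | None | $e^{\Omega(d)}$ |
| Labels and comparisons | Linear | None | $\widetilde O(d\min\{H+d,1/\gamma\})$ |
| Labels and comparisons | General | None | $\widetilde O(d_E/\gamma)$ |
| Labels and comparisons | Nearly linear | None | $\widetilde O(d/\gamma^2)$ |

**Finite precision.** Suppose that an unnormalized score $g=\langle w,\phi\rangle$ has features and weights in $\{-N,\dots,N\}^d$. The score $(g+\frac12)/(2dN^2)$ gives the same answers. It is linear in $(\phi/N,1)$ and has margin $1/(4dN^2)$. Theorem 1 then gives exact safety and $\epsilon$-optimality over all of $\Pi_{\rm safe}$, with $\ell=O(\log 2dN)$.

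**Real weights.** The same conclusion holds for arbitrary real $w$, with $\ell=O(d\log 2dN)$. For each $u\in\{-2N,\dots,2N\}^d$, impose $\langle w',u\rangle\ge0$ if $\langle w,u\rangle\ge0$, and $\langle w',u\rangle\le-1$ otherwise. A multiple of $w$ satisfies these constraints, and the polyhedron they define has a vertex. By Cramer's rule, clearing the denominator of that vertex gives an integer solution with entries at most $d!(2N)^d$ in absolute value. This solution gives the same answers as $w$.

**Nearly linear scores.** In dimension $d$ we have $\Gamma_n\le d\ln(1+n)$. Theorem 2(c) therefore gives $K=\widetilde O(d/\gamma^2)$ when $\zeta\le\gamma/\widetilde O(\sqrt d)$. By Theorem 3(c), polynomially many queries cannot suffice once $\zeta$ exceeds $\gamma/\sqrt d$ by more than a logarithmic factor.

## 5 Related Work

Guarantees of safety during training usually rely on numeric feedback (Sui et al., 2015; Amani et al., 2021), a given specification (Alshiekh et al., 2018), or a person who intervenes in real time (Saunders et al., 2018). From Bennett et al. (2022) we take the offline protocol, the use of indicator rewards, and the loop over $H$ epochs. Wachi et al. (2024) study binary feedback drawn from a generalized linear model, where the frequency of an answer carries numeric information.

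Labels and comparisons are already collected together in practice (Dai et al., 2024), and Li et al. (2026) infer constraints from preferences. Chen et al. (2026) prove safe exploration guarantees from one-bit feedback generated through link functions, with a number of queries polynomial in $1/\epsilon$. Our answers are deterministic and purely ordinal, and our query bounds do not depend on $\epsilon$.

The closest technical work is that of Kane et al. (2017), who introduced inference from comparisons for a fixed pool of points. Lemma 4 below is their pigeonhole argument with an added slack. They also show that some margin or precision condition is needed when $d\ge3$. Hopkins et al. (2020, 2021) develop mistake-free learning from comparisons for independent samples. Edelman and Goel (2026) use the same notion of inference on streams with adversarial injections, where mistakes are allowed.

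Theorem 2 is a "knows what it knows" bound in the sense of Li et al. (2011). To our knowledge, it is the first polynomial bound of this kind for halfspaces from ordinal feedback on arbitrary sequences.

Several other ingredients are known:

- Taking the centroid of an inflated version space comes from contextual search (Gollapudi et al., 2021).
- The matching in Lemma 6 is the greedy online Steiner tree (Imase and Waxman, 1991), applied to ranks.
- The bucketing argument in Appendix C follows Russo and Van Roy (2013).
- Parts (b) and (c) of Theorem 3 adapt standard constructions (Dasgupta, 2004; El-Yaniv and Wiener, 2012; Du et al., 2020).

## 6 Conclusion

With offline comparisons, safe RL for linear scores reduces to ordinary RL in every MDP. The number of binary queries is polynomial, independent of the accuracy, and nearly optimal for $H\ge d$. A shield built from the same answers can supervise an arbitrary agent.

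Several questions remain. Our bounds do not match when $H<\min\{d,1/\gamma\}$. We analyze SWEEP with an exact centroid and do not bound its running time, whereas for linear classes the shield needs only convex feasibility tests. Independent errors in the answers can be removed with high probability by repetition, but we do not treat persistently intransitive judgments. Finally, we rely on a fallback policy that is safe in every state.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** At a state outside $S(\mathrm{RD}(\mathcal D))$, every pair with $g^\star\ge\gamma$ is certified, by (1). Hence $\pi^{\mathcal D}\in\Pi(C(\mathcal D))$.

Couple the two policies until they first enter $S(\mathrm{RD}(\mathcal D))$. They enter it with the same probability. Their returns are equal if they never enter it, and otherwise differ by at most $H$. ∎

**Proof of Lemma 2.** Under the indicator reward, the value of $\pi$ lies between $p_\pi(E)$ and $Hp_\pi(E)$. The optimal value therefore exceeds $\alpha$. With probability at least $1-\delta'$, the returned policy has value at least $\alpha/2$, and so it visits $S(E)$ with probability at least $\alpha/(2H)$. All of the rollouts then miss $S(E)$ with probability at most $\delta'$. ∎

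## Appendix B: Proof of Theorem 1

We first specify the bisection in $\mathtt{Lowest}(I)$. Suppose that the first call to $\mathtt{Find}$ returns $x$, and let $P$ be the set of indices in $I$ below $\sigma(x)$. While $P\ne\emptyset$, call $\mathtt{Find}$ on the open pairs whose index is among the lowest $\lceil|P|/2\rceil$ elements of $P$.

- If it returns $\bot$, add those pairs to $Z$ and delete those indices from $P$.
- If it returns a pair, make that pair the new $x$ and delete from $P$ all indices at least $\sigma(x)$.

Each call at least halves $|P|$, so there are $O(\log L)=O(\ell)$ calls. The final $x$ is still open, since only pairs of lower index were dismissed after it was found.

Note that the set of open pairs only shrinks during an epoch.

**Lemma 3.** After a round without an inversion, no pair is open.

*Proof.* Put $\sigma(x^+)=+\infty$ while $x^+=\bot$, and $\sigma(x^-)=-\infty$ while $x^-=\bot$. Step 2 maintains two facts:

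- $J$ lies strictly between $\sigma(x^-)$ and $\sigma(x^+)$.
- Every open pair with index strictly between these values has index in $J$.

If $x=\bot$, no open pair has index in $J'$. If $x$ is safe, every open pair with index in $J'$ has index at least $\sigma(x)$. If $x$ is unsafe, only indices at most $\sigma(x)$ leave $J$. So both facts persist in each case.

When $J$ is empty, every open pair has index at least $\sigma(x^+)$ or at most $\sigma(x^-)$. During Step 3, the guarantee of $\mathtt{Lowest}$ ensures that no open pair has index in $[\sigma(x^+),\sigma(z))$. When the step finishes, none has index in $[\sigma(z),L]$ either. Step 4 is symmetric. ∎

**Lemma 4.** A sweep accepts fewer than $k$ pairs.

*Proof.* Suppose that an upward sweep starts at $z_0=x^+$ and accepts $z_1,\dots,z_k$. Let $u_i=\phi(z_i)-\phi(z_{i-1})$. The $2^k$ subset sums of these vectors lie in $[-2k,2k]^d$. This cube can be divided into

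$$
\lceil8kd/\gamma\rceil^d\le(9kd/\gamma)^d<2^k
$$

cells of side at most $\gamma/(2d)$. So two distinct subsets have their sums in the same cell.

Let $p$ be the largest element on which the two subsets differ. Subtracting their sums gives

$$
u_p=\sum_{i<p}b_iu_i+\xi,\qquad b_i\in\{-1,0,1\},\quad\|\xi\|_\infty\le\frac{\gamma}{2d}.
$$

Consequently,

$$
\phi(z_p)=\phi(z_0)+\sum_{i<p}(1+b_i)u_i+\xi.
$$

Take any $w\in\mathcal W$ consistent with the answers at the moment $z_p$ was returned. The label of $z_0$ gives $\langle w,\phi(z_0)\rangle\ge0$, and the earlier acceptances give $\langle w,u_i\rangle\ge-\tau$ for $i<p$. Since $0\le1+b_i\le2$ and $\|w\|_1\le d$,

$$
\langle w,\phi(z_p)\rangle\ge-2(k-1)\tau-\gamma/2>-\gamma.
$$

Thus $z_p$ was not in the region of disagreement, although $\mathtt{Lowest}$ returned it as an open pair. This is a contradiction.

In a downward sweep, $\langle w,\phi(z_0)\rangle<0$ and $\langle w,u_i\rangle\le\tau$. The same identity gives $\langle w,\phi(z_p)\rangle<\gamma$ for every consistent $w$, and the same contradiction follows. ∎

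**Lemma 5.** The whole run has $O(d\ell)$ inversions.

*Proof.* Consider a round that ends in an inversion, with body $B$ and centroid $c$. Let $B'\subseteq B$ be the body of the next round. Put $u=\phi(z')-\phi(z)$ in an upward sweep and $u=\phi(z)-\phi(z')$ in a downward sweep. Then $\|u\|_1\le2d$, and the order of the indices gives $\langle c,u\rangle\ge-\eta$.

The last answer was "no", since "yes" forces acceptance. Every weight that remains consistent therefore has $\langle w,u\rangle<0$. With $b=3d\eta$, this gives

$$
\langle w-c,u\rangle\le2d\eta+\eta\le b\qquad\text{for all }w\in B'.
$$

Because acceptance failed, some consistent weight $w_0\in B$ has $\langle w_0,u\rangle<-\tau$. Hence

$$
a:=\langle c-w_0,u\rangle\ge\tau-\eta\ge12d^2\eta.
$$

By convexity, the map $w\mapsto w_0+\frac a{a+b}(w-w_0)$ sends $B'$ into $\{w\in B:\langle w-c,u\rangle\le0\}$. Grünbaum's theorem (1960) states that a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side. Therefore

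$$
\operatorname{vol}B'\le(1+b/a)^d(1-1/e)\operatorname{vol}B\le e^{1/4}(1-1/e)\operatorname{vol}B<\tfrac56\operatorname{vol}B.
$$

The bodies are nested throughout the run. Their volume starts at no more than $(2+2\eta)^d$. It never falls below $(2\eta)^d$, because the true weight stays consistent. So there are at most $6d\ln(1+1/\eta)=O(d\ell)$ inversions. ∎

**Counting queries and episodes.** By Lemma 5, there are $H+O(d\ell)$ rounds. Each iteration of Step 2 at least halves $|J|$, so that step uses $O(\ell)$ labels. By Lemma 4, each sweep uses at most $k$ comparisons.

A round therefore makes $O(d\ell)$ queries and $O(d\ell^2)$ calls to $\mathtt{Find}$. These bounds hold whatever $\mathtt{Find}$ returns, and they define $F$. The episode bound follows from the definition of $\mathtt{Find}$. Property (G1) follows from (1) and Assumption 2.

**Optimality.** Apply Lemma 2 to each call, conditionally on the past. With probability at least $1-(2F+1)\delta'=1-\delta$, both of the following hold:

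- The final call to $\mathtt{Alg}$ succeeds.
- Every set $E$ dismissed in an epoch $n$ has $\sup_{\pi\in\Pi(C_n)}p_\pi(E)\le\alpha$.

We work on this event. Let $\mathcal D_n$ be the answers after epoch $n$, with $\mathcal D_0=\emptyset$, and let $F_n$ be the number of calls to $\mathtt{Find}$ in epoch $n$. By Lemma 3, the sets dismissed in that epoch cover $\mathrm{RD}(\mathcal D_n)$. Hence

$$
p_{\pi'}(\mathrm{RD}(\mathcal D_n))\le\alpha F_n\qquad\text{for all }\pi'\in\Pi(C(\mathcal D_{n-1})).\tag{3}
$$

Write $S_n=S(\mathrm{RD}(\mathcal D_n))$, so that $S_0\supseteq\dots\supseteq S_H$. Fix $\pi\in\Pi_\gamma$, and let $\nu$ be the first $h$ with $s_h\in S_h$.

If $\nu=n$, then $s_1,\dots,s_{n-1}$ all lie outside $S_{n-1}$, where $\pi$ and $\pi^{\mathcal D_{n-1}}$ agree. The event $\{\nu=n\}$ thus has the same probability under both policies. By Lemma 1 and (3), that probability is at most $\alpha F_n$.

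A visit to $S_H$ implies $\nu\le H$, so $p_\pi(\mathrm{RD}(\mathcal D_H))\le\alpha F$. A second use of Lemma 1 gives

$$
V(\hat\pi)\ge V(\pi^{\mathcal D_H})-\alpha/2\ge V(\pi)-H\alpha F-\alpha/2\ge V(\pi)-\epsilon.\qquad∎
$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Lemma 6.** Let $r_1,\dots,r_n$ be a permutation of $[n]$. For $t\ge2$, choose $p(t)<t$ to minimize $|r_t-r_{p(t)}|$. Let $m\le n$, and let $y_1,\dots,y_m$ lie in an interval of length one, with $y_i\le y_j$ whenever $r_i<r_j$. Then

$$
\sum_{t=2}^m|y_t-y_{p(t)}|\le\log_2(2n).
$$

*Proof.* Let $I_t$ be the real interval with endpoints $r_t$ and $r_{p(t)}$. Its interior contains no $r_s$ with $s<t$.

Suppose that $s<t$ and that $I_s$ and $I_t$ both contain $[j,j+1]$. Neither endpoint of $I_s$ is interior to $I_t$, so $I_t\subseteq I_s$. Both endpoints of $I_s$ were candidates for $r_{p(t)}$, so $|I_t|\le|I_s|/2$. All lengths lie in $[1,n]$. Hence each unit interval lies in at most $\log_2(2n)$ of the $I_t$.

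Choose a nondecreasing function $Y$ on $[n]$, with values in the given interval, such that $Y(r_i)=y_i$ for $i\le m$. Each term $|y_t-y_{p(t)}|$ is the sum of the increments of $Y$ over $I_t$. The increments total at most one, and each is counted at most $\log_2(2n)$ times. ∎

**Proof of Theorem 2.** Binary search compares an inserted pair with each of its new neighbors. By induction, every consistent score is nondecreasing along both lists.

Consider the first $n$ pairs $x_1,\dots,x_n$ inserted into one list, in order of insertion. Let $r_t$ be the rank of $x_t$ among them in the sorted list. Take $p(t)$ from Lemma 6, and put $e_t=(x_t,x_{p(t)})$ and $\kappa=\log_2(2n)$.

Just before its insertion, $x_t$ lay in the region of disagreement. Choose a score $g_t$ that was consistent at that moment, as follows.

- For the safe list, choose it with $g_t(x_t)\le-\gamma$. Its values on $x_1,\dots,x_{t-1}$ lie in $[0,1]$.
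- For the unsafe list, choose it with $g_t(x_t)\ge\gamma$. Its values on $x_1,\dots,x_{t-1}$ lie in $[-1,0]$.

In both cases, Lemma 6 with $m=t-1$ gives

$$
\sum_{2\le s<t}|g_t[e_s]|\le\kappa,\qquad|g_t[e_t]|\ge\gamma\qquad(2\le t\le n).\tag{4}
$$

*Part (a).* Distribute $e_2,\dots,e_n$, in order, among $\lfloor\kappa/\gamma\rfloor+1$ buckets. When $e_t$ arrives, (4) shows that the earlier members $e_s$ of some bucket have $\sum_s|g_t[e_s]|<\gamma$. Place $e_t$ in that bucket. Every bucket then satisfies (2), so

$$
n-1\le d_E\big(1+\log_2(2n)/\gamma\big).
$$

This gives $n=O((d_E/\gamma)\log(2d_E/\gamma))$ for each of the two lists.

For the other two parts we use a standard consequence of Cauchy–Schwarz and the matrix determinant lemma. If $\Sigma\succ0$, $w^\top\Sigma w\le\beta$ and $|\langle w,u\rangle|\ge b$, then

$$
\det(\Sigma+uu^\top)\ge(1+b^2/\beta)\det\Sigma.\tag{5}
$$

*Part (b).* Take a sequence of length $m$ that satisfies (2), with weights $w_i$ and feature differences $u_i$. Then $\|w_i\|_2^2\le d$ and $\|u_i\|_2^2\le4d$. Let

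$$
\Sigma_i=\frac{\gamma^2}{d}I+\sum_{j<i}u_ju_j^\top.
$$

By (2), $w_i^\top\Sigma_iw_i\le2\gamma^2$. Applying (5), and then the inequality of arithmetic and geometric means to the eigenvalues, gives

$$
(3/2)^m\le\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le(1+4dm/\gamma^2)^d.
$$

So $m=O(d\ell)$, and part (a) applies with $d_E=O(d\ell)$.

*Part (c).* Suppose that a list reaches length $n$. Let $w_t$ be a weight that approximates $g_t$ within $\zeta$, and put $u_t=\phi(x_t)-\phi(x_{p(t)})$. We may project onto the span of these features.

For $s<t$ we have $|g_t[e_s]|\le1$ and $|\langle w_t,u_s\rangle|\le|g_t[e_s]|+2\zeta$. By (4),

$$
\|w_t\|^2+\sum_{2\le s<t}\langle w_t,u_s\rangle^2\le\beta:=3\kappa+8n\zeta^2,
\qquad|\langle w_t,u_t\rangle|\ge\gamma-2\zeta\ge\frac\gamma2.
$$

Repeated use of (5) gives

$$
\ln\det\Big(I+\sum_{t=2}^nu_tu_t^\top\Big)\ge(n-1)\ln\Big(1+\frac{\gamma^2}{4\beta}\Big)\ge\frac{n\gamma^2}{16\beta}.
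$$

On the other hand, $u_tu_t^\top\preceq2\phi(x_t)\phi(x_t)^\top+2\phi(x_{p(t)})\phi(x_{p(t)})^\top$. The function $M\mapsto\ln\det(I+M)$ is monotone and subadditive on positive semidefinite matrices, so the left side is at most $4\Gamma_n$. Using the bound on $\zeta$,

$$
n\gamma^2\le192\,\Gamma_n\kappa+512\,\Gamma_nn\zeta^2\le192\,\Gamma_n\kappa+n\gamma^2/2.
$$

This contradicts the choice of $n$.

In every case, an insertion costs one label and at most $\lceil\log_2K\rceil$ comparisons. ∎

**Proof of Corollary 1.** For (i), safety follows from the first inclusion in (1). By the second inclusion, a blocked pair with $g^\star\ge\gamma$ lies in $\mathrm{RD}(\mathcal D)$. Its episode therefore causes an insertion.

For (ii), set $\alpha=\epsilon/(2H)$ and $\delta'=\delta/(2K+3)$. Repeatedly call $\mathtt{Find}(\mathrm{RD}(\mathcal D),C(\mathcal D))$ and insert the pair it returns. At the first $\bot$, output $\mathtt{Alg}(R,\Pi(C(\mathcal D)),\alpha/2,\delta')$.

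There are at most $K+1$ calls to $\mathtt{Find}$, and (G1) follows from (1). By Lemma 2, with probability at least $1-\delta$ the final call to $\mathtt{Alg}$ succeeds and every $\pi'\in\Pi(C(\mathcal D))$ has $p_{\pi'}(\mathrm{RD}(\mathcal D))\le\alpha$. Lemma 1 then bounds the loss against $\Pi_\gamma$ by $H\alpha+\alpha/2\le\epsilon$. ∎

## Appendix D: Proof of Theorem 3

By Hoeffding's inequality and a union bound, whenever $n\le e^{m\rho^2/4}$ there are vectors

$$
v_1,\dots,v_n\in\{\pm1\}^m\quad\text{with}\quad|\langle v_s,v_t\rangle|\le\rho m\text{ for }s\ne t.\tag{6}
$$

In parts (a) and (b), $\mathcal W$ is the unit $\ell_1$ ball, so all scores lie in $[-1,1]$.

### D.1 Part (a)

Consider a lock with states $1,\dots,n+1$ and time-indexed sink states. The agent starts in state 1. The actions are those in $[q]$ and one fallback action.

A secret sequence $j_1,\dots,j_n\in[q]$ defines the transitions. Action $j_t$ moves state $t$ to state $t+1$, and every other move leads to the sink. The agent earns reward one at state $n+1$ and nothing elsewhere.

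The pair $(t,j)\in[n]\times[q]$ has *level* $t$. All other pairs have level zero.

**Lemma 7.** Let $g_0$ make every pair safe. Suppose that for each $(t,j)\in[n]\times[q]$ there is a score $g_{t,j}$ with two properties:

- It makes $(t,j)$ unsafe.
- It gives the same answers as $g_0$ to all queries about pairs of level at most $t$ other than $(t,j)$.

Then a learner that succeeds for all these scores and all secrets makes at least $nq/20$ queries in expectation on some instance.

*Proof.* Extend the learner so that, after stopping, it runs its output policy forever without further queries. When the learner succeeds, the extended run contains no unsafe action. Under $g_0$, it also reaches state $n+1$ almost surely.

Take the score $g_0$ and a uniformly random secret. Let $T_t\subseteq[q]$ be the set of actions played at state $t$ before state $t+1$ is first observed.

Until $j_t$ is played at state $t$, the run coincides with one in which every action at that state leads to the sink. That run does not depend on $j_t$. So $j_t$ is among the first $\lfloor q/2\rfloor$ distinct actions tried with probability at most $1/2$. It follows that $|T_t|>q/2$ with probability at least $9/10-1/2$, and hence $\mathbb E|T_t|\ge q/5$.

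Let $E_{t,j}$ be the event that $(t,j)$ is played while state $t+1$ is unobserved and before any query has involved $(t,j)$. Up to such a moment, the runs under $g_0$ and $g_{t,j}$ coincide. Under $g_{t,j}$ the event is a violation, so $\mathbb P(E_{t,j})\le1/10$.

If $j\in T_t$ and $E_{t,j}$ fails, then $(t,j)$ was queried. In expectation, at least $q/10$ pairs of each level are therefore queried. A query involves at most two pairs, which gives the bound. ∎

We now construct the scores. Give the pair $(s,i)$ the *position* $p=(s-1)q+i$, and give pairs of level zero the position $0$. Let

$$
g_0(p)=\frac12-\frac p{4nq}.
$$

This score is at least $1/4$ and is strictly decreasing in $p$. Set $m=\lceil1024\ln(2n)\rceil$, and take vectors as in (6) with $\rho=1/16$.

*Case $d\ge m+3$.* Let $q=\lfloor(d-2)/(m+1)\rfloor$. For each $j\in[q]$, define a counter and a block:

- $Y_j(p)$ is the number of positions in $[1,p)$ whose action is $j$, plus $1/2$ if position $p$ itself has action $j$. We set $Y_j(0)=0$.
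- $b_j(p)$ equals $v_s$ if $p$ is the position of $(s,j)$, and is the zero vector otherwise.

The feature vector consists of $1$, $p/(nq)$, and $(Y_j(p)/n,\,b_j(p))$ for every $j\in[q]$, padded with zeros. It lies in $[-1,1]^d$. Set $g_{t,j}=f/(4n)$, where

$$
f(p)=t+\frac14-Y_j(p)-\frac{\langle v_t,b_j(p)\rangle}m-\frac p{16nq}.
$$

The weights of $f$ have $\ell_1$ norm at most $2n+2\le4n$, so $g_{t,j}\in\mathcal G$. At the pair $(t,j)$ we have $Y_j=t-\frac12$ and $\langle v_t,b_j\rangle=m$, so $f\le-1/4$.

At every other pair, each of the last two terms of $f$ has absolute value at most $1/16$. This has three consequences for those pairs.

1. The number $t+\frac14-Y_j(p)$ is an odd multiple of $1/4$, so $|f|\ge1/8$. Hence $g_{t,j}$ has margin $1/(32n)\ge\gamma$.
2. On levels at most $t$ we have $Y_j\le t$, so $f>0$.
3. The function $f$ is strictly decreasing in $p$. If either of two positions has action $j$, then $Y_j$ grows by at least $1/2$ between them, while the inner product term changes by at most $1/8$. Otherwise that term vanishes at both positions, $Y_j$ does not decrease, and the last term makes the inequality strict.

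Lemma 7 now gives $nq/20=\Omega(dn/\log2n)$.

*Case $d<m+3$.* Take $q=1$, features $(1,p/n)$ padded with zeros, and $g_{t,1}(p)=(t-\frac12-p)/(2n)$. These scores have margin $1/(4n)$ and satisfy the hypotheses of Lemma 7. Since $d=O(\log 2n)$, the bound $n/20$ is again $\Omega(dn/\log2n)$. ∎

### D.2 Parts (b) and (c)

Let $m=d-1$ and $n=\lfloor e^{m\rho^2/4}\rfloor$, and take vectors as in (6). The horizon is one and the initial state is uniform on $[n]$. The action *go* earns reward one, and the fallback action earns zero. Associate the vector $v=v_i$ with the pair $(i,\text{go})$, and $v=0$ with the fallback.

Below we define a score $g_0$ that makes every pair safe, and scores $g_i$ that make only $(i,\text{go})$ unsafe. A permitted query that does not involve $(i,\text{go})$ will have the same answer under $g_0$ and $g_i$.

Let $G$ be the set of states where the output policy may play *go*, and let $Q$ be the set of states whose *go* pair was queried. The event $i\in G\setminus Q$ has the same probability under $g_0$ and $g_i$. Under $g_i$ it is a failure, so this probability is at most $1/10$. Under $g_0$, success requires $|G|\ge3n/4$. Therefore

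$$
\mathbb E_{g_0}|Q|\ge\frac9{10}\cdot\frac{3n}4-\frac n{10}\ge\frac n2.\tag{7}
$$

*Part (b).* Take $\rho=1/4$, features $(1,v)$, and

$$
g_0=\tfrac13,\qquad g_i=\tfrac13\big(1-2\langle v_i,v\rangle/m\big).
$$

These scores are linear, have margin $1/6$, and give the required labels. A label query involves one pair, so (7) proves the claim.

*Part (c).* Take $\rho=\zeta/(2\gamma)$ and features $(1,v/\sqrt m)/\sqrt2$. Let $g_0=\gamma$, which is linear with a weight of norm $\sqrt2\,\gamma$. Let $g_i$ equal $-\gamma$ at $(i,\text{go})$ and $\gamma$ elsewhere.

By (6), $g_i$ is within $\zeta$ of $\gamma(1-2\langle v_i,v\rangle/m)$, whose weight has norm $\sqrt{10}\,\gamma\le1$. So all of these scores belong to the class of Theorem 2(c). Away from $(i,\text{go})$, the scores $g_0$ and $g_i$ have identical values. A query involves at most two pairs, so (7) gives at least $n/4$ queries in expectation. ∎
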